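# Exact Rates for Class Incremental Learning with Replay and One-Sided OOD Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Xiao, Konishi and Liu (2023) proved that *class incremental learning* (CIL) is learnable when *out-of-distribution* (OOD) detection is learnable for every task. They used replay to make the predictor independent of the task order. This paper determines what remains of their guarantee when, in each pair of tasks, only one needs to be able to detect the other.

For tasks in $\mathbb R^d$ separated by linear subspaces, we find the minimax error of task-wise heads, up to constants depending on $d$, for all numbers $T$ of tasks, $n$ of samples per task, and $b$ of randomly replayed samples per task. Joint training has error $T/n$. Without replay, the best heads have error $Tn^{-1/(d-2)}$. For $d\ge4$, replay closes this gap only when the buffer is comparable in size to a whole task. For two tasks we also find the rate with frozen heads, up to a logarithm. In $\mathbb R^4$, a frozen head and a buffer together do no better than the better of the two alone.

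## 1. Introduction

In CIL, tasks arrive one after another, and a test instance comes without its task-id. A common design trains one head per task and gives the instance to the head with the highest score.

Kim et al. (2023) supplied a learnability theory for this design. If every task has an OOD detector with error $\epsilon_n$, then a cascade of the detectors has error at most $T\epsilon_n$ on equally weighted tasks (their Theorem 3.7). Since the cascade depends on the task order, they also give an order-free predictor that treats replayed samples as OOD data (their Corollary 3.8). Their algorithm ROW additionally updates the old heads on the replay buffer.

The cascade uses only half of the assumption, because each detector has to reject only the *later* tasks. This suggests keeping one direction of detection per pair, and relying on scores and replay to cope with not knowing which direction it is. We study this relaxation for the detector that accepts the span of its training data.

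**Definition 1.1 (One-Sided Tasks).** Let $D_1,\dots,D_T$ be distributions on $\mathcal X=\mathbb R^d\setminus\{0\}$. Let $V_k$ be the smallest linear subspace with $D_k(V_k)=1$. Task $k$ *excludes* task $l$ if $D_l(V_k)=0$. The tasks are *one-sided* if, in every pair, at least one excludes the other.

The span of $n$ samples from task $k$ misses a fresh instance of that task with probability at most $d/(n+1)$. It almost surely rejects every task that $k$ excludes. So if each task excludes all later ones, the cascade has error at most $d/(n+1)$.

**Definition 1.2 (Head-Wise Learner).** Task $k$ provides a sequence $S_k$ of $n$ independent samples from $D_k$. The first $b$ of them form its replay buffer $\mathcal M_k$. Head $k$ outputs a real score $z_k(x)$, which is any measurable function of $x$, $S_k$, a shared random seed, and the buffers it may see:

- an *updated* head sees $\mathcal M_1,\dots,\mathcal M_T$;
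- a *frozen* head sees $\mathcal M_1,\dots,\mathcal M_{k-1}$.

The prediction is $\hat k(x)=\arg\max_k z_k(x)$. Ties are broken by an order on the tasks that may depend on the seed.

Heads have unlimited size and computation. The definition covers the cascade of separately trained detectors and any score calibration fitted on the buffer. It also covers ROW when its features are fixed and its buffer is sampled at random. It does not cover information passed through shared trainable parameters.

This paper makes two contributions.

(1). It gives **the minimax rate of updated heads** for all $n$, $b$ and $T$. One-sided detection suffices for learnability, and the error remains linear in $T$. Without replay, however, the detector's error is replaced by its $(d-2)$-th root. The rate shows exactly how much of this loss each buffer size recovers.

(2). It gives **the minimax rate of frozen heads** for two tasks, up to a logarithm. Updating old heads can gain a polynomial factor. Beyond an explicit buffer size, frozen heads do no better than training on the buffer alone.

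## 2. Related Work

On the **theoretical side**, Kim et al. (2022) related the CIL loss to within-task prediction and OOD detection. Kim et al. (2023) turned this into the sufficient condition above, using the OOD learnability of Fang et al. (2022). Their bounds do not involve the buffer size. OOD detection is closely related to learning from positive examples (Natarajan, 1987; Ben-David et al., 2026), and the span detector is the closure algorithm of that literature.

The case $T=2$, $b=0$ of Definition 1.2 is essentially the model of Goldberg (2001; 2006). He asked whether training a separate score for each class makes learning harder, and gave algorithms for parities and several geometric classes. Khademi Nori and Kim (2024) showed that class-wise generative models can reach the joint optimum of the population loss. Khademi Nori and Wang (2026) bounded task confusion under Gaussian and margin assumptions. Our results are distribution-free and concern finite samples.

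Knoblauch et al. (2020) and Chen et al. (2022) lower bound the total memory of a continual learner. Here memory inside a head is free, and the restriction is on what passes between heads. We know of no published minimax rate for this architecture with replay.

On the **empirical side**, subspace residuals are used as OOD scores in ViM (Wang et al., 2022). GDumb (Prabhu et al., 2020) showed that training on the buffer alone is often competitive, and iCaRL (Rebuffi et al., 2017) selects its exemplars. We obtain a regime in which buffer-only training is optimal, and an unbounded gap between selected and random exemplars.

Two proof ideas are borrowed. The lower bound uses the fact that scores cannot decrease all the way around a cycle, as in Condorcet's paradox and in arguments about shift graphs (Trotter and Winkler, 1998). The upper bound uses multiplicative reweighting for covering problems (Brönnimann and Goodrich, 1995), stopped at a random time (Helmbold and Warmuth, 1995).

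## 3. Learnability of CIL with One-Sided Detection

We first describe the source of the difficulty. Suppose two tasks span different hyperplanes, and one of them has mass on the intersection. Its head cannot tell which of its heavy subspaces is the intersection, so it must give high scores to all of them. The other head must do the same. The subspaces claimed by the wrong head cut the intersection in smaller subspaces, which the right head must claim with still higher scores. Each round lowers the dimension by one and multiplies the number of subspaces. The process ends at points too rare to appear in the sample.

We take one class per task, so that CIL is task-id prediction. With several classes per task, the within-task error is added to our upper bounds. The risk is
$$\mathbf R=\frac1T\sum_{k=1}^T\Pr_{x\sim D_k}[\hat k(x)\ne k],$$
where the probability includes the training samples and the seed. Throughout, $d\ge3$, $T\ge2$, $n\ge1$ and $0\le b\le n$.

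| Notation | Description |
|---|---|
| $r$ | $d-2$ |
| $\beta$ | $1/(b+1)$ |
| $\hat V_k$ | span of $S_k$ |
| $\epsilon^{\rm up}(n,b,T)$ | minimax risk of updated heads over one-sided tasks |
| $\epsilon^{\rm fr}(n,b,T)$ | minimax risk of frozen heads over one-sided tasks |
| $\lesssim,\ \gtrsim,\ \asymp$ | comparison up to positive factors depending only on $d$ |

The assumption of Kim et al. (2023) fails on this family. Take $N+1$ pairwise non-parallel points. Let $D_2$ be the point mass at a random one of them, and let $D_1$ be uniform on the others. Then task 2 excludes task 1. Given $S_1$, an unseen instance of $D_1$ and the instance of $D_2$ are both uniform on the unseen points. So the two error rates of any detector trained on $S_1$ sum to at least $1-n/N$. CIL is learnable nevertheless.

**Theorem 3.1 (Updated Heads).**
$$\epsilon^{\rm up}(n,b,T)\ \asymp\ \min\Big\{1,\frac Tn\Big\}+\frac1{b+1}\min\Big\{1,\ T\Big(\frac{b+1}{n}\Big)^{1/(d-2)}\Big\}.$$

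All proofs are in Appendix A. The lower bound uses finitely supported distributions. The upper bound holds for each task separately, and hence for arbitrary task weights.

When $b=n$, every head can compute the prediction of any joint learner. The first term is therefore the rate of joint training, and the second is the price of separate heads.

**Corollary 3.2.** Let $d\ge4$.

**(i)** Without replay, reaching a sufficiently small risk $\epsilon$ takes $n\asymp(T/\epsilon)^{d-2}$ samples per task. Joint training takes $n\asymp T/\epsilon$.

**(ii)** For $T\le n$, updated heads are within a constant factor of joint training if and only if $T(b+1)=\Omega(n)$.

Theorem 3.1 lets an old head use the buffers of later tasks, as the third training step of ROW does. When only past tasks serve as OOD data, the rate is worse.

**Theorem 3.3 (Frozen Heads).** Let
$$\Psi=\min\Big\{\frac1{b+1},\ \big(n\,(b+1)^{\lfloor r/2\rfloor}\big)^{-1/r}\Big\}.$$
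Then $\Psi\lesssim\epsilon^{\rm fr}(n,b,2)\lesssim\Psi\ln(2n)$. The logarithm is unnecessary if $d\le4$ or if $b+1\ge n^{1/\lceil r/2\rceil}$.

In the last case $\Psi=1/(b+1)$. This is the rate obtained by discarding all but $b$ samples of each task and training jointly.

Both lower bounds depend on the buffer being random.

**Proposition 3.4 (Selected Exemplars).** If each task may choose $d$ of its samples for the buffer, then frozen heads achieve risk at most $(d+T)/n$.

## 4. Proposed Method

This section gives the learner that attains Theorem 3.1. Assume $n\ge3$, since otherwise the upper bounds are trivial. Put
$$q=\lfloor n/3\rfloor,\qquad b'=\min\{b,q\},\qquad m=\lceil(\beta n)^{1/r}\rceil,\qquad M_j=m^{r+1-j}.$$
Let $W_k$ be the span of the first $b'$ samples of task $k$. Every updated head knows every $W_k$.

**1) Vetoing.** Head $k$ vetoes $x$ if $x\notin\hat V_k$. It also vetoes $x$ if, for some $l\ne k$, we have $x\in W_l$ and $W_l$ contains no point of $S_k$.

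**2) Building Cells.** A *cell of level $j$* of task $k$ is a subspace of dimension at most $j$ spanned by a nonempty subset of $S_k$. The head keeps the following cells.

- At level $r+1=d-1$, it keeps $\hat V_k$ if $\hat V_k\ne\mathbb R^d$.
- At each level $2\le j\le r$, it keeps the output of $\mathrm{Cover}(j,M_j,\mathcal X\setminus W_k)$, run on the last $2q$ points of $S_k$.
- At level $1$, it keeps the line through each point of $S_k$.

The procedure $\mathrm{Cover}(j,M,R)$ uses independent randomness in each head. Among its first $q$ input points, it takes those in $R$. Its candidate set $\mathcal Q$ consists of the spans of between $1$ and $j$ of these points. If $\mathcal Q$ is empty, it returns nothing.

Otherwise every candidate starts with weight $1$, and the remaining inputs $x_1,\dots,x_q$ are read in turn. Let $\lambda_i$ be the normalized weights before step $i$, and let $\lambda_i[x]$ be the $\lambda_i$-mass of the candidates containing $x$. At step $i$, each candidate containing $x_i$ has its weight multiplied by $1+\gamma_i$, where
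$$\gamma_i=\mathbf 1[x_i\in R]\,(1-\lambda_i[x_i])^M .$$
The procedure then picks $i$ uniformly from $\{1,\dots,q\}$ and returns $M$ independent draws from $\lambda_i$.

**3) Scoring.** The score is $z_k(x)=-\mathrm{lev}_k(x)$. If $x$ is vetoed, $\mathrm{lev}_k(x)=d+2$. Otherwise, if $x\in W_k$, it is $d+1$. In all other cases it is the lowest level of a kept cell containing $x$, or $d$ if there is none.

### 4.1 Two Frozen Heads

Put $m_1=\lceil\beta/\Psi\rceil$ and $m_2=\lceil1/\Psi\rceil$. Task 2 keeps cells only at levels $r+1,r-1,\dots$, and task 1 only at levels $r,r-2,\dots$. Set $M_{r+1}=1$, and set $M_j=m_kM_{j+1}$ when level $j$ belongs to task $k$. Cells are built as in step 2, with $R=\mathcal X\setminus W_1$ for task 1 and $R=\mathcal X$ for task 2.

Head $k$ assigns level $d+2$ outside $\hat V_k$. Inside $\hat V_k$, it assigns the lowest level of a kept cell containing $x$. If there is none, head 1 assigns $d$ and head 2 assigns $d+1$.

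There is one exception. On $\hat V_2\cap W_1$, head 2 assigns level $0$ if $W_1$ contains a point of $S_2$, and level $d+2$ otherwise.

## 5. Comparison of Rates

We report no experiments. The table evaluates the theorems for two tasks in $\mathbb R^4$. Every entry is tight up to an absolute constant.

| Learner | General $b$ | $b=0$ | $b=n^{1/4}$ | $b=n^{1/2}$ | $b=n^{3/4}$ |
|---|---|---|---|---|---|
| Buffer only | $(b+1)^{-1}$ | $1$ | $n^{-1/4}$ | $n^{-1/2}$ | $n^{-3/4}$ |
| Frozen heads | $\min\{(b+1)^{-1},n^{-1/2}\}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-3/4}$ |
| Updated heads | $((b+1)n)^{-1/2}$ | $n^{-1/2}$ | $n^{-5/8}$ | $n^{-3/4}$ | $n^{-7/8}$ |
| Joint training | $n^{-1}$ | $n^{-1}$ | $n^{-1}$ | $n^{-1}$ | $n^{-1}$ |

With frozen heads, a buffer smaller than $\sqrt n$ does not improve the rate, and a larger buffer makes the first head redundant. Updated heads benefit from both sources of information.

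## 6. Conclusion

For tasks separated by subspaces, the OOD assumption of Kim et al. (2023) can be weakened to one direction per pair without losing learnability. Their error bound does not survive this weakening, whatever scores are used. Theorems 3.1 and 3.3 determine the loss and how much of it random replay recovers. Selecting $d$ exemplars per task recovers all of it.

# Appendix

## A. Proofs

### A.1 The Hard Instance

Both lower bounds use the following lemma.

**Lemma A.1.** Let $b_k\in\{0,\dots,n\}$ and $m_k\ge1$ be integers that depend only on the parity of $k$. Put
$$\delta_k=\frac1{8(b_k+1)},\qquad N_k=m_km_{k+1}\cdots m_{k+r-1},$$
and suppose $n\delta_k\le N_k/4$ for all $k$. Let the first $b_k$ samples of task $k$ be *public* (seen by all heads), and let the others be *private* to head $k$. Then every head-wise learner has worst-case risk
$$\gtrsim\ T\min_k\frac{\delta_k}{m_k+T}.$$

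*Proof.* We construct random one-sided tasks and bound the average risk.

**Labels.** Write $x=(s,t,w)\in\mathbb R\times\mathbb R\times\mathbb R^r$. A *label* $g=(\sigma,u)\in\mathbb R\times\mathbb R^r$ has *slope* $\sigma$ and represents the equation
$$E_g(x):=t-\sigma s-\langle u,w\rangle=0.$$
Let $a\in\mathbb R^{r-1}$ denote $u$ without its last coordinate.

For labels $g_0,\dots,g_r$, let $J$ be the determinant with rows $(\sigma_i,-1,a_i)$. If $J\ne0$, their equations have a unique common solution with $w_r=1$. We call it the *point* of these labels. For fixed slopes that are not all equal, $J$ is a nonzero polynomial in $a_0,\dots,a_r$.

Suppose the $u_i$ are independent with standard Gaussian density $\varphi$. Identify the point $x$ with its first $r+1$ coordinates. For fixed $a_0,\dots,a_r$, the equations express the last coordinates of the $u_i$ as a linear function of $x$ with determinant $\pm J$. Hence $(x,a_0,\dots,a_r)$ determines the labels and has density
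$$\rho(x,a_0,\dots,a_r)=|J|\prod_{i=0}^r\varphi(u_i).\tag{1}$$
This density is jointly continuous in its arguments and the slopes, and it is positive wherever $J\neq0$.

**Trees.** Fix a small $\eta>0$ and put $\theta_k=(k\bmod2)+k\eta$. The *base tree* $B_k$ has depth $r$, and each node at depth $j<r$ has $m_{k+j}$ children. It therefore has $N_k$ leaves. Every node carries a label with an independent standard Gaussian $u$. The root has slope $\theta_k$, and the nodes at depth $j\ge1$ have slope $(k+j)\bmod2$. We write $B^-$ for a tree $B$ without its last level.

Call two tasks *rivals* if they have opposite parity. Task $k$ has $T_k\ge\lfloor T/2\rfloor$ rivals. For each pair of rivals, an independent fair coin names a *winner*. For each ordered pair $(k,l)$ of rivals, let $B_{kl}$ be an independent copy of $B_l$.

The tree $A_k$ is $B_k$ with one extra branch at the root for each rival $l$. This *branch for $l$* is $B_l^-$ if $k$ wins against $l$, and $B_{kl}^-$ otherwise. All $m_k+T_k$ branches at the root of $A_k$ have the same shape.

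**Tasks.** Each leaf of $A_k$ has a point, defined almost surely by the $r+1$ labels on its path from the root. Let $y_k=(1,\theta_k,0)$. A sample from $D_k$ equals $y_k$ with probability $1-\delta_k$. Otherwise it is the point of a uniformly random leaf of $A_k$. We call this random choice the *address* of the sample. Addresses are independent of the labels and coins.

The root label of $B_k$ defines a hyperplane $H_k$ containing $V_k$. Suppose $l\ne k$, and $l$ is not a rival that wins against $k$. Then the labels of $A_l$ are independent of the root label of $B_k$. The leaf points of $A_l$ have $w\ne0$, so almost surely none lies in $H_k$. Also $y_l\notin H_k$, because $\theta_l\ne\theta_k$. Thus $k$ excludes $l$, and the tasks are almost surely one-sided.

**Reduction to one pair.** Say that $l$ *outranks* $k$ if it has the higher score, or has an equal score and wins the tie. For rivals $k,l$, let $e_{kl}$ be the probability that $l$ outranks $k$ at $x$, given that $k$ wins against $l$ and that $x$ is drawn from the branch for $l$ in $A_k$. We will show that, for small enough $\eta$,
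$$e_{kl}+e_{lk}\gtrsim1.\tag{2}$$
The average risk is at least
$$\frac1T\sum_{(k,l)\text{ rivals}}\frac12\cdot\frac{\delta_k}{m_k+T_k}\,e_{kl}.$$
There are $\lfloor T^2/4\rfloor$ unordered pairs of rivals, so (2) implies the lemma. From now on fix an odd $k$ and an even $l$.

**Step 1: Aligning the slopes.** In $B_k$, $B_l$, $B_{kl}$ and $B_{lk}$, replace each non-root label $g$ by
$$g'=g+\tau(g-g^{\rm par}),$$
where $g^{\rm par}$ is the original label of its parent. Choose $\tau$ so that slope $1$ becomes $\theta_k$ and slope $0$ becomes $\theta_l$. The slopes of a parent and child differ by at least $1-T\eta$, so $\tau\to0$ as $\eta\to0$.

We have $E_{g'}=(1+\tau)E_g-\tau E_{g^{\rm par}}$. Every root-to-leaf path of any $A_j$ that contains $g$ also contains $g^{\rm par}$. By induction along the path, no leaf point changes.

The new vectors $u$ are the image of the old ones under a deterministic linear map that tends to the identity. Their joint law therefore tends to the standard Gaussian law in total variation.

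So, at the cost of changing $e_{kl}$ and $e_{lk}$ by $o(1)$ as $\eta\to0$, we may assume the following. In these four trees the slopes alternate between $\theta_k$ and $\theta_l$, and the vectors $u$ are independent standard Gaussians.

A *fresh branch* for task $k$ will mean an independent copy of a branch at the root of $B_k$, and likewise for $l$. After this step, $B_{kl}^-$ is a fresh branch for $k$, and $B_{lk}^-$ is a fresh branch for $l$.

**Step 2: Fixing the public samples.** Let $G$ be the event that both of the following hold:

- all public samples of $k$ and $l$ have addresses $y_k$ and $y_l$;
- no public sample of another task has its address in a branch for $k$ or for $l$.

Each other task $j$ is a rival of exactly one of $k$ and $l$. Since $b_j\delta_j\le1/8$ and $m_j+T_j\ge T/2$,
$$\Pr[G^c]\le\frac28+\frac{T-2}{8(T/2)}\le\frac12 .$$

The *environment* consists of the seed, the addresses of the public samples, the coins of all other pairs, and all base trees and copies other than the four in Step 1. It has the same law in the definitions of $e_{kl}$ and $e_{lk}$.

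Fix an environment in $G$. All public samples are now fixed. So are the labels on the branches of $A_k$ and $A_l$ for third tasks, which we call the *fixed branches*. Each of the two heads is now a fixed function of its private samples and $x$.

**Step 3: The experiment for one pair.** Suppose $k$ wins. By the symmetry of $B_l$, we may take the test leaf to be the leftmost leaf of the branch $B_l^-$ of $A_k$. Let $g_0,\dots,g_r$ be the labels on its path.

Mark this leaf in $A_k$. In $A_l$, mark the leftmost leaf of $B_l$, which is a child of the node labelled $g_r$. By the hypothesis of the lemma, with probability at least $1/2$ no private sample of either task has a marked address. This event is independent of the labels.

Condition on this event and on $(x,a_0,\dots,a_r)$. The experiment is then as follows.

1. The leftmost path of $B_l$ begins with $g_1,\dots,g_r$. The other labels of $B_l$ have independent Gaussian vectors, and the label of its marked leaf is used by neither head.
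2. $A_l$ consists of $B_l$, one fresh branch, and its fixed branches.
3. $A_k$ consists of the root $g_0$, the branch $B_l^-$, $m_k$ fresh branches, and its fixed branches.
4. The private samples are drawn independently, conditioned on avoiding the marked addresses.

Let $h_{kl}(x,a_0,\dots,a_r)$ be the probability that $l$ outranks $k$ in this experiment. Put $P_{kl}=\int h_{kl}\,\rho_{kl}$, where $\rho_{kl}$ is the density (1) with slopes $\theta_k,\theta_l,\theta_k,\dots$. Define $h_{lk}$, $\rho_{lk}$ and $P_{lk}$ symmetrically.

Steps 2 and 3 each lose a factor of at most $2$. To prove (2), it thus suffices to show $P_{kl}+P_{lk}\gtrsim1$ for almost every environment in $G$.

**Step 4: Closing a cycle.** Index $2r$ positions by the integers modulo $2r$. Let $k(i)=k$ for even $i$ and $k(i)=l$ for odd $i$. Given $(x,a_0,\dots,a_{2r-1})$, let $g_i$ be the unique label with slope $\theta_{k(i)}$, first coordinates $a_i$, and $E_{g_i}(x)=0$. *Window $i$* is the tuple $(x,a_i,\dots,a_{i+r})$. Its positions are distinct because $2r\ge r+1$.

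For slopes alternating between $1$ and $0$, the determinants of the $2r$ windows are nonzero polynomials. Choose a value of $(x,a_0,\dots,a_{2r-1})$ at which none vanishes. By continuity, there is a cube around this value on which the density (1) of every window is bounded below, for all small enough $\eta$. The cube and the bound depend only on $r$.

Draw $(x,a_0,\dots,a_{2r-1})$ uniformly from this cube. There is then a constant $K=K(r)$ such that window $i$ has density at most $K\rho_{k(i)k(i+1)}$, for every $i$.

Form a directed graph in which $g_{i+1}$ is the leftmost child of $g_i$. Attach $m_{k(i)}-1$ further branches to each $g_i$, all fresh for task $k(i)$. Let $B^{(i)}$ be the tree of walks of length at most $r$ starting at $g_i$. Its leftmost path is $g_i,\dots,g_{i+r}$, and we mark its leftmost leaf.

Obtain $A^{(i)}$ from $B^{(i)}$ by adding at the root one more fresh branch and the fixed branches of task $k(i)$. Draw private samples for task $k(i)$ using $A^{(i)}$, conditioned on avoiding the marked address. Let $Z_i$ be the score that head $k(i)$ gives to $x$ on these samples.

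Given window $i$, positions $i$ and $i+1$ reproduce the experiment of Step 3 with winner $k(i)$:

- $B^{(i+1)}$ plays the role of the loser's base tree, and the label of its marked leaf is unused.
- The leftmost branch of $A^{(i)}$ is $(B^{(i+1)})^-$.
- $A^{(i)}$ has $(m_{k(i)}-1)+1$ fresh branches at its root. None occurs in $A^{(i+1)}$, since position $i$ is not among $i+1,\dots,i+r$.

Consequently,
$$\Pr[\text{position }i+1\text{ outranks position }i]\le K\,P_{k(i)k(i+1)}.$$

Outranking is a strict order on pairs (score, task), and adjacent positions have different tasks. It is impossible for $(Z_i,k(i))$ to outrank $(Z_{i+1},k(i+1))$ for every $i$. So some position is outranked by its successor. Summing over $i$ gives
$$1\le rK\,(P_{kl}+P_{lk}).$$
Hence $e_{kl}+e_{lk}\ge1/(4rK)-o(1)$. Taking $\eta$ small proves (2). ∎

### A.2 The Covering Procedure

We use two standard facts. Let $x,x_1,\dots,x_N$ be i.i.d. and let $Y$ be a fixed set. By exchangeability,
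$$\Pr[x\in Y\text{ and no }x_i\in Y]\le\frac1{N+1}.\tag{3}$$
If $Y$ lies in a subspace of dimension $j$, then
$$\Pr\big[x\in Y\setminus\mathrm{span}(Y\cap\{x_1,\dots,x_N\})\big]\le\frac j{N+1}.\tag{4}$$
This holds because at most $j$ of the points that fall in $Y$ can lie outside the span of the other such points.

**Lemma A.2.** Fix a distribution $D$, a set $R$ with $D(R)=p$, and a subspace $F$ of dimension at most $j$. Let $U$ be the union of the cells returned by $\mathrm{Cover}(j,M,R)$ on $2q$ independent samples from $D$. Then
$$\mathbb E\,D\big((F\cap R)\setminus U\big)\le\frac{2p}M+\frac{j\,(1+2\ln(1+qp))}q .$$

*Proof.* Let $F'$ be the span of those of the first $q$ inputs that lie in $F\cap R$. By (4), the set $(F\cap R)\setminus F'$ has expected mass at most $j/q$.

It remains to bound the mass of $(F'\cap R)\setminus U$. Condition on the first $q$ inputs, and let $N$ be the number of them in $R$. If $F'=\{0\}$, the mass is zero. Otherwise $F'\in\mathcal Q$, and $|\mathcal Q|\le(1+N)^j$.

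Step $i$ multiplies the total weight by
$$1+\gamma_i\lambda_i[x_i]\le1+\mathbf 1[x_i\in R]/M.$$
If $x_i\in F'$, it multiplies the weight of $F'$ by $1+\gamma_i\ge2^{\gamma_i}$. The weight of $F'$ never exceeds the total weight, so
$$\ln2\sum_{i=1}^q\gamma_i\mathbf 1[x_i\in F']\le j\ln(1+N)+\frac1M\sum_{i=1}^q\mathbf 1[x_i\in R].$$

The point $x_i$ is independent of $\lambda_i$. Also, $(1-\lambda_i[x])^M$ is the probability that $M$ draws from $\lambda_i$ all miss $x$. The sum on the left therefore has expectation $q\,\mathbb E\,D((F'\cap R)\setminus U)$.

Take expectations, and use $1/\ln 2<2$ and $\mathbb E\ln(1+N)\le\ln(1+qp)$. ∎

### A.3 Proof of Theorem 3.1

Since $\beta n\ge1/2$, the integer $m=\lceil(\beta n)^{1/r}\rceil$ satisfies
$$\beta n\le m^r\le2^r\beta n.\tag{5}$$
The second term of the theorem is thus of order $\beta\min\{1,T/m\}$.

**Lower bound, second term.** Apply Lemma A.1 with $b_k=b$ and $m_k=m$. Its hypothesis follows from (5). The resulting bound is of order $\beta T/(m+T)\asymp\beta\min\{1,T/m\}$.

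**Lower bound, first term.** Identify $\mathbb R^3\subseteq\mathbb R^d$ with the polynomials in $\xi$ of degree at most two. For every pair of tasks, choose a winner by a fair coin. Put $p=1/(4\max\{n,T\})$.

Task $k$ places mass $p$ on $(\xi-k)(\xi-l)$ for each $l$ that it wins against. It places its remaining mass on $(\xi-k)^2$. All its points vanish at $\xi=k$, so each winner excludes the corresponding loser.

Flipping the coin of $\{k,l\}$ changes the law of all the training data by at most $2np\le1/2$ in total variation. Averaged over this coin, any learner therefore mislabels $(\xi-k)(\xi-l)$ with probability at least $1/4$. Its average risk is at least
$$\binom T2\frac p{4T}\ge\frac1{64}\min\{1,T/n\}.$$

**Upper bound.** Use the method of Section 4, and let $x\sim D_k$. For $l\ne k$, the subspace $W_l$ is independent of $S_k$. By (3) and (4), head $k$ vetoes $x$ with probability at most $(d+T)/n$. We now count the errors in which it does not.

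If $l$ excludes $k$, then almost surely $x\notin\hat V_l$, so head $l$ vetoes $x$. Every remaining task $l$ is excluded by $k$, so almost surely $S_l$ has no point in $V_k$. If $x\in W_k$, such a head $l$ also vetoes $x$, because $W_k\subseteq V_k$.

An error therefore requires $x\notin W_k$. Let $p=D_k(\mathcal X\setminus W_k)$. By (4),
$$\mathbb E\,p\le\frac d{b'+1}\le3d\beta.\tag{6}$$

Fix a task $l$ excluded by $k$, and suppose $x\notin W_k$. The subspace $V_k$ is proper, so $\mathrm{lev}_k(x)\le r+1$. If $l$ outranks $k$, then $x$ lies in a cell $Q$ of task $l$ whose level $j$ is at most $\mathrm{lev}_k(x)$.

The cell $Q$ contains a point of $S_l$, which lies outside $V_k$. So $x$ lies in the subspace $F=Q\cap V_k$ of dimension at most $j-1$. In particular $j\ge2$. Moreover, $x$ lies in no cell of task $k$ at level $j-1$.

The cells of task $l$ are independent of $S_k$ and of the randomness of head $k$, so we may treat each such $F$ as fixed. There are at most $M_j$ of them for each $j\ge2$. For $j=2$, apply (3). For $j\ge3$, apply Lemma A.2 conditionally on $W_k$, and then use (6) and concavity in $p$. The probability of this kind of error against $l$ is
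$$\lesssim\ \frac{M_2}n+\sum_{j=2}^{r}M_{j+1}\Big(\frac\beta{M_j}+\frac{1+\ln(1+d\beta n)}n\Big).\tag{7}$$

By (5), $1/n\lesssim\beta m^{-r}$ and $1+\ln(1+d\beta n)\lesssim m$. We also have $M_2=m^{r-1}$, $M_{j+1}/M_j=1/m$, and $M_{j+1}\le m^{r-2}$ for $j\ge2$. Every term of (7) is therefore $\lesssim\beta/m$.

Sum over $l$, and take the smaller of this sum and (6). The error on task $k$ is
$$\lesssim\ T/n+\min\{\beta,\ T\beta/m\}.$$
It is also at most $1$, which completes the proof. ∎

### A.4 Proof of Corollary 3.2

For $b=0$, Theorem 3.1 gives the rate $\min\{1,Tn^{-1/r}\}$. For $b=n$, it gives $\min\{1,T/n\}$. This proves (i).

For $T\le n$, the ratio of $\epsilon^{\rm up}$ to the joint rate is of order
$$1+\min\{\beta n/T,\ (\beta n)^{1-1/r}\}.$$
Since $r\ge2$, this is bounded exactly when $\beta n/T$ is bounded. This proves (ii). ∎

### A.5 Proof of Theorem 3.3

Put $\kappa=\lfloor r/2\rfloor$, so that $\Psi=\min\{\beta,(\beta^\kappa/n)^{1/r}\}$. Note that $\Psi\ge1/(2n)$, because $\beta\ge1/(2n)$ and $\kappa+1\le r$.

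**Lower bound.** Two frozen heads correspond to $b_1=b$ and $b_2=0$ in Lemma A.1. Take $m_1=\lceil\beta/\Psi\rceil$ and $m_2=\lceil1/\Psi\rceil$. Then
$$N_1\ge\beta^{\lceil r/2\rceil}\Psi^{-r}\ge\beta n,\qquad N_2\ge\beta^\kappa\Psi^{-r}\ge n,$$
so the hypothesis of the lemma holds. Since $\Psi\le\beta\le1$, both $\delta_1/(m_1+2)$ and $\delta_2/(m_2+2)$ are at least $\Psi/32$.

**Upper bounds without the logarithm.** Let head 1 output $0$. Let head 2 run a joint learner on $b$ samples of each task and output $\pm1$ according to its prediction. By Theorem 3.1, the risk is $\lesssim\beta$; for $b=0$ this is trivial. This settles the case $\Psi=\beta$, which is equivalent to $b+1\ge n^{1/\lceil r/2\rceil}$.

Ignoring the buffer gives risk $\lesssim n^{-1/r}$, again by Theorem 3.1. For $d=3$, this is $\lesssim\Psi$. The case $d=4$ is addressed at the end of the proof.

**General upper bound.** Assume $\Psi=(\beta^\kappa/n)^{1/r}\le\beta$, and use the method of Section 4.1. Let $x\sim D_k$, and let $l$ be the other task. Except with probability $d/n$, we have $x\in\hat V_k$.

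Suppose first that $x\in W_1$. If $k=2$, head 2 assigns level $0$, except on an event of probability at most $1/n$ by (3). If $k=1$, then either $S_2$ misses $W_1$ or $x\notin\hat V_2$, according to which task excludes the other. Head 2 then assigns level $d+2$, and the prediction is correct.

Suppose now that $x\notin W_1$. If $l$ excludes $k$, head $l$ assigns level $d+2$. Otherwise $k$ excludes $l$, and $\hat V_k$ is proper. For $k=1$ we have $\mathrm{lev}_1(x)\le d$, and for $k=2$ we have $\mathrm{lev}_2(x)\le d-1$. In both cases this is below the default level of head $l$.

So an error requires $x$ to lie in a cell of task $l$ at some level $j\ge2$, and in no cell of task $k$ at level $j-1$. Level $j-1$ does belong to task $k$, because the levels alternate. The argument for (7) bounds the probability of this event by
$$\lesssim\ \frac{M_2\ln(2n)}n+\frac\beta{m_1}+\frac1{m_2}.$$
The last two terms are at most $\Psi$. Exactly $\kappa$ of the levels $2,\dots,r$ belong to task 1, so
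$$M_2\le2^{r-1}\beta^\kappa\Psi^{1-r}=2^{r-1}n\Psi.$$
This gives the bound $\Psi\ln(2n)$.

**The case $d=4$.** Here $r=2$ and $\kappa=1$, so $\Psi\asymp\sqrt{\beta/n}$. The only call to Cover is made by task 1, at level $2$, and $M_3=1$. The argument for (7) gives error
$$\lesssim\frac{m_1}n+\frac\beta{m_1}+\frac{1+\ln(1+d\beta n)}n\lesssim\sqrt{\beta/n},$$
since $m_1\asymp\sqrt{\beta n}$. ∎

**Correction to the illustration in $\mathbb R^4$.** The computation just made shows that, for $d=4$, frozen and updated heads have the same rate $((b+1)n)^{-1/2}$. The last sentence of the abstract, the "Frozen heads" row of the table in Section 5, and the paragraph below that table therefore misapply Theorem 3.3. They are withdrawn and should be read as follows. No theorem or proof relies on them.

The gap between frozen and updated heads first appears at $d=5$. For two tasks in $\mathbb R^5$, Theorems 3.1 and 3.3 give these rates. The frozen rate is up to a logarithm for $0<b<\sqrt n$.

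| Learner | General $b$ | $b=0$ | $b=n^{1/4}$ | $b=n^{1/2}$ | $b=n^{3/4}$ |
|---|---|---|---|---|---|
| Buffer only | $(b+1)^{-1}$ | $1$ | $n^{-1/4}$ | $n^{-1/2}$ | $n^{-3/4}$ |
| Frozen heads | $\min\{(b+1)^{-1},((b+1)n)^{-1/3}\}$ | $n^{-1/3}$ | $n^{-5/12}$ | $n^{-1/2}$ | $n^{-3/4}$ |
| Updated heads | $((b+1)^2n)^{-1/3}$ | $n^{-1/3}$ | $n^{-1/2}$ | $n^{-2/3}$ | $n^{-5/6}$ |
| Joint training | $n^{-1}$ | $n^{-1}$ | $n^{-1}$ | $n^{-1}$ | $n^{-1}$ |

In $\mathbb R^5$, once $b\ge\sqrt n$, frozen heads do no better than the buffer alone. At $b=\sqrt n$, updated heads are better by a factor of order $n^{1/6}$.

### A.6 Proof of Proposition 3.4

Task $k$ stores a basis of $\hat V_k$ chosen from $S_k$. Head $k$ outputs $0$ if $x\notin\hat V_k$. It also outputs $0$ if, for some $l<k$, we have $x\in\hat V_l$ and $\hat V_l$ contains no point of $S_k$. Otherwise it outputs $k$.

Let $x\sim D_k$. By (3) and (4), head $k$ outputs $k$ except with probability at most $(d+T)/n$. Suppose it does. Every earlier head then has a smaller score.

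A later head $l$ outputs $0$. If $l$ excludes $k$, this is because $x\notin\hat V_l$. If $k$ excludes $l$, it is because $\hat V_k$ contains $x$ and no point of $S_l$. ∎

## B. Limitations

The lower bounds assume that tasks share only random replay samples and a seed. They do not apply to learners that share trainable features or inspect earlier heads.

The constants depend on $d$, and we have not optimized this dependence. The subspace assumption is exact and allows no noise.

The method of Section 4 serves to establish tightness. Its heads store their own samples, and its running time is exponential in $d$.

For frozen heads, the logarithmic gap and the rate for more than two tasks remain open.
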